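# THE THINNING PARADOX: MISSING HYPEREDGES REVEAL HIDDEN ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can losing hyperedges make a coarse view more informative? The two orientations of the $r$-uniform octahedral trade have identical shadows at every order $q<r$. We ask what a single shadow reveals after edges are deleted independently at random. Exact pair counts then disclose the orientation with high probability. With Gaussian measurement noise and a fixed retention rate, the orientation is asymptotically visible for $r\le 4q-4$ and invisible for $r\ge 4q-3$. This threshold is the same over an exponentially wide range of noise levels. It holds for every retention rate except $(3\pm\sqrt3)/6$, where it moves to $q\approx0.2509\,r$. For vanishing retention rates we find the critical sample-size exponent, which is governed by infinitely many cumulant orders. The lower bounds follow from a general comparison theorem: two smoothed sums of independent vectors are close in total variation when their cumulant tensors are close, even if both are far from Gaussian.

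## 1 INTRODUCTION

Why should an incomplete hypergraph disclose something that the complete one hides? Anonymous (2027) uses the octahedral trade to show that projection can reverse a decision under distribution shift. The trade has two orientations, and all their proper shadows agree. That paper proves that the agreement survives overlaps and the deletion of whole trade cells. For independent deletion of edges, it notes that each shadow count has the same law under both orientations, and it makes no claim about their joint law (its Appendix B.6). We ask **at what order the shadow of a thinned trade first reveals its orientation.**

Deletion acts before projection, so the fluctuations of the counts depend on which edges were available to delete. We call the resulting gain in information the *thinning paradox*. Covariances suggest that the critical order is $r/2$, because two faces must cover an edge before their covariance can depend on its parity. Higher cumulants depend on parity at much smaller orders. The observer receives only one shadow, however, and cannot estimate any individual cumulant. Visibility depends on how many weak signals can be pooled.

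We make three contributions.

- **We locate the visibility threshold.** Order two suffices for exact counts. For noisy counts at a typical fixed retention rate, the first informative order is exactly $\lceil r/4\rceil+1$.
- **We determine the tradeoff between order and sample size.** A maximum-entropy formula gives matching detection and impossibility bounds for every ratio $q/r\in(0,1/2)$.
- **We compare sums outside the central limit regime.** Just below the threshold, the two laws approach each other while both can be almost singular to their Gaussian approximation. We bound their distance directly by differences of cumulants.

## 2 RELATED WORK

The question connects lossy hypergraph projection, leakage from aggregate statistics, and distribution comparison in high dimension.

**Trades and bounded indistinguishability.** Trades are classical in design theory (Khosrovshahi & Tayfeh-Rezaie, 2009). The even and odd halves of the cube are also the basic example of distributions with equal proper marginals (Bogdanov et al., 2016; Williamson, 2026). That literature restricts what a test can compute from one draw. We observe all low-order marginals of one large sample. Reconstruction results recover a sparse random hypergraph from its graph projection (Bresler et al., 2025; Morgan & Guo, 2026). Our tests also work when the noise conceals every individual edge.

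**Leakage from marginals.** We add noise in the Fourier basis, following Barak et al. (2007). Individual records become traceable when the number of released means is comparable to the sample size (Sankararaman et al., 2009). Our boundary agrees with this scale for $q/r\le0.1100\ldots$ and is exponentially larger beyond that point.

**Gaussian limits and cumulant bounds.** Moment matrices and tensors become Gaussian when the sample is large enough (Bubeck et al., 2016; Mikulincer, 2020), and De & Kunisky (2026) study computational gaps in tensor central limit theorems. A comparison through the Gaussian cannot reach our threshold (Remark C.3). Schramm & Wein (2022) and Rush et al. (2023) bound low-degree estimation and testing by sums of squared cumulants; see also Han & Niles-Weed (2024). Those bounds measure cumulants against the added noise alone. Theorem 6.1 measures them against the total covariance, which here can be exponentially larger. Its proof builds on Lindeberg replacement and Edgeworth-type polynomial corrections. Our test is an analogue of the signed-triangle statistic of Bubeck et al. (2016).

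## 3 SETTING AND OBSERVATION MODEL

**The thinned trade.** Let $r\ge3$ and $q<r$. Each $x\in\{0,1\}^r$ defines an edge $e_x=\{v_i^{x_i}:i\in[r]\}$. Orientation $s\in\{+1,-1\}$ consists of the $M=2^{r-1}$ edges indexed by $\mathcal H_s=\{x:(-1)^{|x|}=s\}$. Each edge has $m$ copies, retained independently with probability $\rho\in(0,1)$, so its recorded multiplicity is $N_x\sim\mathrm{Bin}(m,\rho)$. Ordinary thinning is the case $m=1$. The effective sample size is
$$n=mM\rho(1-\rho).$$

**The release.** The $q$-shadow lists the counts $C_q(F)=\sum_{x:F\subseteq e_x}N_x$ over all $q$-sets $F$ of vertices. Put $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$. By Fourier inversion, the shadow is equivalent to the vector
$$X_T=\sum_{x\in\mathcal H_s}(N_x-m\rho)\chi_T(x),\qquad T\subseteq[r],\ |T|\le q,$$
of dimension $D=\sum_{j\le q}\binom rj$. We observe $W=X+\sigma Z$, with $Z$ independent and standard Gaussian. Write $P_s$ for the law of $W$ and
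$$d_q=\mathrm{TV}(P_+,P_-).$$
All limits are taken as $r\to\infty$ unless stated otherwise, and logarithms have base two.

**Two noise conditions.** Each $X_T$ has variance $n$, and one edge moves $X$ by a vector of length $\sqrt D$. We call the noise *moderate* if $\sigma^2=O(n)$. We call it *edge-hiding* if $\sigma^2\ge2^{\epsilon r}D$ for some fixed $\epsilon>0$. The detection results of Section 5 hold for all moderate noise, and the impossibility results hold for all edge-hiding noise. At $q=r/4+O(1)$, with $m=1$ and $\rho$ fixed, every variance from $2^{0.82r}$ to a constant multiple of $2^r$ satisfies both conditions.

**Where the orientation enters.** Let $b_k$ be the $k$th cumulant of a Bernoulli$(\rho)$ variable divided by $\rho(1-\rho)$. For $k\ge2$ it is a polynomial in $\rho$ with value $1$ at $\rho=0$, and
$$b_2=1,\quad b_3=1-2\rho,\quad b_4=1-6\rho(1-\rho),\quad b_5=(1-2\rho)\{1-12\rho(1-\rho)\}.$$
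Additivity of cumulants and orthogonality of characters give, for $k\ge2$ and $T=T_1\triangle\cdots\triangle T_k$,
$$\kappa(X_{T_1},\dots,X_{T_k})=n\,b_k\big(\mathbf 1\{T=\varnothing\}+s\,\mathbf 1\{T=[r]\}\big).\tag{1}$$
An *odd cover* is a tuple $(T_1,\dots,T_k)$ of sets of size at most $q$ with symmetric difference $[r]$. Let $\mathcal N_k$ be the number of odd covers.

**Projection loss.** In the outcome model of Anonymous (2027), a label has mean $c+\gamma S$ given the orientation $S$. For uniform $S$, observing $W$ in place of $S$ costs Brier risk $V=\gamma^2\,\mathbb E\operatorname{Var}(S\mid W)$. Since $\mathbb E|\mathbb E[S\mid W]|=d_q$,
$$\gamma^2(1-d_q)\le V\le\gamma^2(1-d_q^2).$$
Without thinning, $V=\gamma^2$ at every proper order. Each threshold below is therefore a transition from complete projection loss to none.

## 4 THINNING EXPOSES THE ORIENTATION TO EXACT PAIR COUNTS

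**Theorem 4.1** (Arithmetic leakage)**.** *If $\sigma=0$ and $q\ge2$, the shadow determines $s$ whenever some vertex has odd degree. Consequently,*
$$d_q\ge1-2^{-r}-e^{-n}.$$

The intact trade escapes because all its degrees equal $2^{r-2}$. The decoder in Appendix A uses a congruence modulo two, so it needs exact counts. The next section identifies the information that survives measurement error.

## 5 WHAT NOISY SHADOWS REVEAL

Let $H$ denote Shannon entropy and $h$ the binary entropy function. The growth rate of odd covers is
$$\mathcal E_k(\theta)=\max\big\{H(\omega):\ \omega\text{ is a random odd-weight word in }\{0,1\}^k,\ \mathbb E|\omega|\le k\theta\big\},\tag{2}$$
with value $-\infty$ when $k\theta<1$.

**Theorem 5.1** (The quarter-order threshold)**.** *Let $m=1$ and fix $\rho$. Suppose first that $\rho(1-\rho)\ne1/6$.*

1. *If $r\le4q-4$ and the noise is moderate, then $d_q=1-O(r^{-1/2})$.*
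2. *If $r\ge4q-3$ and the noise is edge-hiding, then $d_q=O(r^{-1/4})$.*

*Suppose instead that $\rho(1-\rho)=1/6$, and let $q=\lceil\theta r\rceil$ for fixed $\theta\in(0,1)$. The equation $\mathcal E_5(\theta_5)=3$ has a unique solution, and $0.25<\theta_5<0.26$. For $\theta>\theta_5$ and moderate noise, $d_q\to1$. For $\theta<\theta_5$ and edge-hiding noise, $d_q\to0$.*

Numerically, $\theta_5\approx0.2509$. At all other retention rates, one additional order takes the observer from chance performance to vanishing error.

**Why the threshold is a quarter.** By (1), the squared signal in cumulants of order $k$ is proportional to $b_k^2\mathcal N_k/n^{k-2}$. Three sets of size about $r/4$ cannot cover $[r]$. Four can partition it in $\Theta(4^rr^{-3/2})$ ways, just short of $n^2\asymp4^r$. Each coordinate covered three times uses two more units of total size and multiplies the count by about $r$. Two such coordinates close the gap, which requires $4q\ge r+4$. Every higher order has exponentially small signal there. At the exceptional rates $b_4=0$, and the fifth cumulant takes over.

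**Theorem 5.2** (Order versus sample size)**.** *Fix $\theta\in(0,1/2)$ and $\nu>0$. Let $q=\lceil\theta r\rceil$, $\rho\to0$, $\log m=O(r)$, and $n=2^{(\nu+o(1))r}$. Define*
$$\nu_\star(\theta)=\sup_{k\ge3}\frac{\mathcal E_k(\theta)}{k-2}.\tag{3}$$
*If $\nu<\nu_\star(\theta)$ and the noise is moderate, then $d_q\to1$. If $\nu>\nu_\star(\theta)$ and the noise is edge-hiding, then $d_q\to0$.*

Thus smaller samples reveal the orientation and larger samples hide it. For $q\ge r/2$ there is no upper limit: under moderate noise, $d_q\to1$ whenever $n\to\infty$ (Appendix D.2).

**Proposition 5.3** (Infinitely many critical cumulant orders)**.** *Let $\theta_0=0.1100\ldots$ be the solution of $h(\theta_0)=1/2$ in $(0,1/2)$. For $\theta\le\theta_0$, we have $\nu_\star(\theta)=h(\theta)$. For $\theta>\theta_0$, we have $\nu_\star(\theta)>h(\theta)$, and the supremum in (3) is attained. The smallest maximizing $k$ tends to infinity as $\theta\downarrow\theta_0$.*

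Since $D=2^{(h(\theta)+o(1))r}$, the choice $\sigma^2=n$ is edge-hiding throughout the invisible phase. This single noise scale therefore realizes both sides of the boundary.

Table 1: **Numerical values of the boundary (3).**

| $\theta$ | 0.10 | 0.15 | 0.20 | 0.25 | 0.30 | 0.40 |
|---|---|---|---|---|---|---|
| Dimension exponent $h(\theta)$ | 0.47 | 0.61 | 0.72 | 0.81 | 0.88 | 0.97 |
| Critical exponent $\nu_\star(\theta)$ | 0.47 | 0.63 | 0.81 | 1 | 1.23 | 1.90 |
| Maximizing order $k$ | $\infty$ | 10 | 6 | 4 | 4 | 3 |

## 6 COMPARING TWO NON-GAUSSIAN RELEASES

The impossibility statements concern all tests. They follow from a theorem that uses no structure of the trade.

**Theorem 6.1** (Cumulant comparison)**.** *For each integer $K\ge3$ there are constants $C,c>0$ with the following property. Let $u_1,\dots,u_L\in\mathbb R^D$ have length at most $\eta\le1$. Let $\xi_1,\dots,\xi_L$ be independent and centered, with $|\xi_i|\le1$. Partition $[L]=J_+\sqcup J_-$, and suppose that the sums $X_\pm=\sum_{i\in J_\pm}\xi_iu_i$ have the same covariance $\Sigma$. Let $\Delta_k=\kappa_k(X_+)-\kappa_k(X_-)$ be the difference of their $k$th cumulant tensors. For independent $Z\sim N(0,I)$,*
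$$\mathrm{TV}(X_++Z,\,X_-+Z)\le C\Big\{\sum_{k=3}^K\big\|\big((I+\Sigma)^{-1/2}\big)^{\otimes k}\Delta_k\big\|_F+L\eta^{K+1}+LD\,e^{-c/\eta^2}\Big\}.\tag{4}$$

Only differences of cumulants appear, so the cumulants that the two sums share may be large. The added noise must dominate each summand, but it can be much smaller than the sum.

**How the comparison works.** We replace each summand by a Gaussian of the same variance and restore its higher cumulants with a rare correction. Each correction is a polynomial differential operator, which becomes a probability law once it absorbs some Gaussian variance. The corrections are rare enough to consume at most half of the total covariance. We can then interpolate the cumulants linearly through nonnegative densities, each containing the remaining Gaussian as a convolution factor.

## 7 CONCLUSION

Equality of shadows does not survive independent edge loss. Exact counts reveal the octahedral orientation at order two, and noisy counts reveal it at about a quarter of the full order. The noisy results are asymptotic in $r$. We do not determine the behavior at $\nu=\nu_\star$ in Theorem 5.2 or at $\theta=\theta_5$ in Theorem 5.1. We also leave open how far below the edge-hiding scale the noise can fall before the invisible phase disappears.

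## REFERENCES

Anonymous. The higher-order identifiability paradox: Learning and certifying hypergraph order. Under review at ICLR, 2027.

B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, and K. Talwar. Privacy, accuracy, and consistency too: A holistic solution to contingency table release. In *PODS*, 2007.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

G. Bresler, C. Guo, Y. Polyanskiy, and A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. In *COLT*, 2025.

S. Bubeck, J. Ding, R. Eldan, and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49(3), 2016.

D. De and D. Kunisky. Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803, 2026.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

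G. B. Khosrovshahi and B. Tayfeh-Rezaie. Trades and t-designs. In *Surveys in Combinatorics*, 2009.

D. Mikulincer. A CLT in Stein's distance for generalized Wishart matrices and higher order tensors. arXiv:2002.10846, 2020.

A. Morgan and C. Guo. Achievability of heterogeneous hypergraph recovery from its graph projection. arXiv:2603.01268, 2026.

C. Rush, F. Skerman, A. S. Wein, and D. Yang. Is it easier to count communities than find them? In *ITCS*, 2023.

S. Sankararaman, G. Obozinski, M. I. Jordan, and E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 41, 2009.

T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics*, 50(3), 2022.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

C. Williamson. Symmetric bounded indistinguishability: Hypergeometric smoothing and Hahn polynomials. arXiv:2605.13771, 2026.

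# APPENDIX

## A PROOF OF THE ARITHMETIC LEAKAGE BOUND

The $q$-shadow determines $C_1$ and $C_2$ by marginalization. For a vertex $v=v_i^a$,
$$a\,C_1(\{v\})+\sum_{j\ne i}C_2(\{v,v_j^1\})=\sum_{x\in\mathcal H_s:\,x_i=a}|x|N_x\equiv\frac{1-s}{2}\,C_1(\{v\})\pmod 2.$$
An odd degree therefore determines $s$.

The set $\mathcal H_s$ is an affine space of dimension $r-1$ over $\mathbb F_2$. The vertex indicators span its $2^r$ affine functions, and each nonzero affine function $f$ has weight at least $M/2$. Orthogonality of characters gives
$$P_s(\text{all degrees are even})=2^{-r}\sum_f(1-2\rho)^{m\,\mathrm{wt}(f)}\le2^{-r}+|1-2\rho|^{mM/2}.$$
Finally, $|1-2\rho|=\{1-4\rho(1-\rho)\}^{1/2}\le e^{-2\rho(1-\rho)}$, so the last term is at most $e^{-n}$. This proves Theorem 4.1. □

## B PROOF OF THE CUMULANT COMPARISON THEOREM

In Sections B.1–B.4, implied constants depend only on $K$. Put $v_i=\operatorname{Var}\xi_i$ and discard indices with $v_i=0$. Write $\partial_i=-u_i\cdot\nabla$, and let $g_A$ be the density of $N(0,A)$.

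### B.1 Gaussian smoothing and positive corrections

For a symmetric $k$-tensor $G$, Hermite orthogonality and Cauchy–Schwarz give
$$\|G(\nabla)g_A\|_1\le\sqrt{k!}\,\big\|(A^{-1/2})^{\otimes k}G\big\|_F.\tag{5}$$
The bound persists after convolving $g_A$ with a nonnegative measure of mass at most one.

Call $f$ *regular* if it is the convolution of $g_{I/2}$ with a probability measure. For regular $f$, (5) gives $\|\partial_i^kf\|_1\le\sqrt{k!}(\sqrt2\eta)^k$. Hence, if $\mathbb E|\zeta|^{K+1}=O(1)$ and $0\le j\le2K$, Taylor's formula with integral remainder gives
$$\Big\|\mathbb E(\partial_i^jf)(\cdot-\zeta u_i)-\sum_{k=0}^K\frac{\mathbb E\zeta^k}{k!}\,\partial_i^{j+k}f\Big\|_1=O(\eta^{K+1}).\tag{6}$$

**Lemma B.1** (Positive corrections)**.** *Let $\varphi_B$ be the density of $N(0,B)$ on $\mathbb R$. Given $K$ and $C_1$, there are $\Lambda,B\ge1$ with the following property. If $w(z)=\sum_{k=1}^Kw_kz^k$ has real coefficients with $|w_k|\le C_1$, and $P(z)=1+w(z)+\Lambda z^{2K}$, then $P(-d/dy)\varphi_B$ is a probability density.*

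*Proof.* Uniformly in $w$, we have $|w(z)|\le1/2$ on a neighborhood of zero and $|w(z)|=O(z^{2K})$ outside it. Choose $\Lambda$ so that $P(z)\ge(1+z^{2K})/2$ on $\mathbb R$. For $k\le2K$ and $z=y/B$,
$$\frac{(-d/dy)^k\varphi_B(y)}{\varphi_B(y)}=B^{-k/2}\mathrm{He}_k(z\sqrt B)=z^k+O(B^{-1})(1+z^{2K}).$$
A sufficiently large $B$ therefore gives positivity. The integral is $P(0)=1$. □

### B.2 Sparse corrections use little covariance

Define
$$c_i(z)=\sum_{k=3}^K\frac{\kappa_k(\xi_i)}{k!}z^k.$$
Its coefficients are $O(v_i)$, because $\mathbb E\xi_i=0$ and $|\mathbb E\xi_i^k|\le v_i\le1$ for $k\ge2$. For $t\in[0,1]$, let $w_{i,t}$ be the truncation of $e^{tc_i}-1$ to degree $K$. It has no terms of degree below three, and its coefficients have magnitude at most $C_1tv_i$ for some $C_1=C_1(K)$. Take $\Lambda,B$ from Lemma B.1 and set
$$a=100B,\qquad\beta=a^2B,\qquad p_i=\frac{v_i}{a^3},\qquad\psi_{i,t}(z)=1+\frac{w_{i,t}(z)}{p_i}+t\Lambda(az)^{2K}.$$
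We may assume $\beta\eta^2\le1/4$, since otherwise (4) is trivial for large $C$.

For $t>0$, the coefficient of $(az)^k$ in $w_{i,t}/(tp_i)$ has magnitude at most $C_1a^{3-k}\le C_1$. Thus $\psi_{i,t}(z)=1-t+tP(az)$ with $P$ as in Lemma B.1. By rescaling, $\psi_{i,t}(-d/dy)\varphi_\beta$ is a probability density. Also $\psi_{i,0}=1$.

If $\zeta$ has this density, integration by parts gives
$$\mathbb E\,g_A(\cdot-\zeta u_i)=\psi_{i,t}(\partial_i)\,g_{A+\beta u_iu_i^\top}.$$
For $R\subseteq[L]$, put $\Gamma_R=\beta\sum_{i\in R}u_iu_i^\top$. Applying the last identity repeatedly, starting from $g_{A-\Gamma_R}$, shows that
$$\Gamma_R\preceq A/2\ \Longrightarrow\ \prod_{i\in R}\psi_{i,t_i}(\partial_i)\,g_A=g_{A/2}*(\text{a probability measure}).\tag{7}$$
This density is regular when $A\succeq I$.

Now let $R$ contain each $i$ independently with probability $p_i$. For $J\subseteq[L]$, write $\Sigma_J=\sum_{i\in J}v_iu_iu_i^\top$. Then $\mathbb E\Gamma_{R\cap J}=\Sigma_J/100$.

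We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Suppose independent positive semidefinite $D\times D$ matrices have norm at most $b$, and the mean of their sum has norm $\mu\le t$. Then their sum has norm at least $t$ with probability at most $D(e\mu/t)^{t/b}$.

Suppose that $A\succeq I$ and $\Sigma_J\preceq2A$. Conjugate by $A^{-1/2}$ and take $b=\beta\eta^2$, $\mu\le1/50$, and $t=1/4$. Since $4e/50<1/e$,
$$\Pr(\Gamma_{R\cap J}\not\preceq A/4)\le\delta:=D\,e^{-1/(4\beta\eta^2)}.\tag{8}$$

Define
$$Q(J,A,\mathbf t)=\mathbb E\Big[\mathbf 1\{\Gamma_{R\cap J}\preceq A/2\}\prod_{i\in R\cap J}\psi_{i,t_i}(\partial_i)\,g_A\Big].$$
By (7), this is $g_{A/2}$ convolved with a nonnegative measure of mass at most one. Averaging a single correction over the event $i\in R$ gives the polynomial
$$\Psi_{i,t}:=1-p_i+p_i\psi_{i,t}\equiv e^{tc_i}\pmod{z^{K+1}}.\tag{9}$$
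The polynomials $\Psi_{i,t}$, $p_i\psi_{i,t}$, and their $t$-derivatives have degree at most $2K$ and coefficients $O(1)$.

### B.3 Replacing the summands

Let $F_\pm$ be the density of $X_\pm+Z$. We claim that
$$\|F_\pm-Q(J_\pm,I+\Sigma,\mathbf 1)\|_1=O\big(L(\eta^{K+1}+\delta)\big).\tag{10}$$
Put $A_J=I+\Sigma_J$ and $Q_J=Q(J,A_J,\mathbf 1)$, so that $Q_\varnothing=g_I$. Convolution with a probability measure is an $L^1$ contraction. By telescoping, it suffices to prove, for $i\notin J$, that
$$\|\mathbb E\,Q_J(\cdot-\xi_iu_i)-Q_{J\cup\{i\}}\|_1=O(\eta^{K+1}+\delta).\tag{11}$$

Condition on $R'=R\cap J$. By (7), each of the two conditional terms has norm at most one. By (8), the event $\Gamma_{R'}\not\preceq A_J/4$ therefore contributes at most $2\delta$.

Off this event, all the indicators equal one, because $\beta u_iu_i^\top\preceq I/4$. The density $f=\prod_{j\in R'}\psi_{j,1}(\partial_j)g_{A_J}$ is regular, and the conditional difference is
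$$\mathbb Ef(\cdot-\xi_iu_i)-\Psi_{i,1}(\partial_i)\,\mathbb Ef(\cdot-\zeta u_i),\qquad\zeta\sim N(0,v_i).$$
Expand both terms by (6). Equation (9) gives
$$\mathbb Ee^{z\xi_i}\equiv e^{v_iz^2/2}\,\Psi_{i,1}(z)\pmod{z^{K+1}},$$
so all derivatives of order at most $K$ cancel. The remaining terms have norm $O(\eta^{K+1})$. This proves (11) and (10).

### B.4 Interpolating the cumulants

Set $A=I+\Sigma$, so that $\Sigma_{[L]}=2\Sigma\preceq2A$. Put $(s_i,t_i)=(1,t)$ on $J_+$ and $(s_i,t_i)=(-1,1-t)$ on $J_-$. Define $f_t=Q([L],A,\mathbf t)$, which is a polynomial in $t$ with coefficients in $L^1$.

Since $\psi_{i,0}=1$, the functions $f_1$ and $Q(J_+,A,\mathbf 1)$ differ only through their indicators. By (7) and (8), their distance is at most $\delta$. The same holds for $f_0$ and $Q(J_-,A,\mathbf 1)$.

Let a dot denote the derivative in the parameter of $\psi$ or $\Psi$. Then $df_t/dt=\sum_is_iY_i$, where
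$$Y_i=\mathbb E\Big[\mathbf 1\{i\in R,\ \Gamma_R\preceq A/2\}\,\dot\psi_{i,t_i}(\partial_i)\prod_{j\in R\setminus\{i\}}\psi_{j,t_j}(\partial_j)\,g_A\Big].$$
To compare $Y_i$ with $c_i(\partial_i)f_t$, condition on $R'=R\setminus\{i\}$ and put $f=\prod_{j\in R'}\psi_{j,t_j}(\partial_j)g_A$. There are three cases.

- If $\Gamma_{R'}\not\preceq A/2$, both conditional terms vanish.
- If $\Gamma_{R'}\preceq A/2$ but $\Gamma_{R'}\not\preceq A/4$, then $f$ is regular. Each term is a polynomial in $\partial_i$ with bounded degree and coefficients, applied to $f$, so it has norm $O(1)$. This case has probability at most $\delta$.
- If $\Gamma_{R'}\preceq A/4$, then $\Gamma_R\preceq A/2$ whether or not $i\in R$. The difference is $(\dot\Psi_{i,t_i}-c_i\Psi_{i,t_i})(\partial_i)f$. By (9), this polynomial is divisible by $z^{K+1}$, so the norm is $O(\eta^{K+1})$.

Summing over $i$ gives
$$\Big\|\frac{df_t}{dt}-\sum_is_ic_i(\partial_i)f_t\Big\|_1=O\big(L(\eta^{K+1}+\delta)\big).$$
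Since $\Delta_k=\sum_is_i\kappa_k(\xi_i)u_i^{\otimes k}$, we have
$$\sum_is_ic_i(\partial_i)=\sum_{k=3}^K\frac{\Delta_k(-\nabla)}{k!}.$$
Apply (5) to the factor $g_{A/2}$ of $f_t$, integrate over $t\in[0,1]$, and use (10). This proves Theorem 6.1. □

### B.5 Application to the trade

**Corollary B.2.** *Suppose that $2q<r$, $\log m=O(r)$, and the noise is edge-hiding. There are constants $K$ and $C$ such that*
$$d_q\le C\sum_{k=3}^K|b_k|\Big(\frac{\mathcal N_k}{n^{k-2}}\Big)^{1/2}+C\,2^{-r}.\tag{12}$$

*Proof.* Use one centered Bernoulli variable for each copy of each edge $x\in\{0,1\}^r$, with vector $u=\sigma^{-1}(\chi_T(x))_{|T|\le q}$. Split the indices by parity. Then $L=m2^r$ and $\eta^2=D/\sigma^2\le2^{-\epsilon r}$.

By (1) and $2q<r$, both covariances equal $(n/\sigma^2)I$. Again by (1), the $k$th norm in (4) equals $2n|b_k|\sqrt{\mathcal N_k}\,(n+\sigma^2)^{-k/2}$. Choose $K$ so that $L\eta^{K+1}=O(2^{-r})$. The last term of (4) is doubly exponentially small. □

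## C TESTS FROM ODD COVERS

### C.1 The detection bound

A tuple $\mathbf T=(T_1,\dots,T_k)$ assigns to coordinate $i$ the *pattern* $(\mathbf 1\{i\in T_a\})_{a\le k}$. In an odd cover, every pattern has odd weight. Call the cover *irreducible* if no nonempty proper subtuple has symmetric difference $\varnothing$ or $[r]$. This holds whenever all $k$ patterns of weight one occur.

Let $\mathcal O$ be the orbit of $\mathbf T$ under permutations of $[r]$. For a partition $\pi$ of $[k]$, let $\mathbf T_\pi=(\triangle_{a\in B}T_a)_{B\in\pi}$, and let $\mathcal O_\pi$ be its orbit. A tuple is determined by $\mathbf T_\pi$ together with all but one set from each block. Therefore
$$|\mathcal O|\le D^{k-|\pi|}\,|\mathcal O_\pi|.\tag{13}$$

**Lemma C.1** (Orbit test)**.** *Fix $k\ge2$. Suppose that $b_k\ne0$, the noise is moderate, and $\mathbf T$ is an irreducible odd cover. Then*
$$1-d_q=O\Big(b_k^{-2}\max_\pi\frac{n^{|\pi|-2}}{|\mathcal O_\pi|}\Big).\tag{14}$$
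*If $D\le n$, the maximum equals $n^{k-2}/|\mathcal O|$.*

*Proof.* Consider the statistic
$$U=\frac1{|\mathcal O|}\sum_{\mathbf T\in\mathcal O}W_{T_1}\cdots W_{T_k}.$$
By (1), a joint cumulant of coordinates of $W$ vanishes unless the symmetric difference of their indices is $\varnothing$ or $[r]$. Cumulants of order at most $2k$ are $O(n)$. The noise respects both statements, since it only adds $\sigma^2$ to each variance. Irreducibility and the moment–cumulant formula now give $\mathbb E_sU=snb_k$.

Write $\mathbb E_sU^2$ as an average over independent uniform $\mathbf T,\mathbf T'\in\mathcal O$, and expand over partitions of the $2k$ factors. Suppose a contributing partition has a block inside one tuple. By irreducibility, that block is the whole tuple, and the other tuple also forms a single block. This partition contributes $(\mathbb E_sU)^2$.

In every other contributing partition, each block meets both tuples. Let $\pi$ be the partition induced on the first tuple. Given $\mathbf T'$, the product of cumulants vanishes unless $\mathbf T_\pi$ takes one of at most $2^{|\pi|}$ values. By equivariance, $\mathbf T_\pi$ is uniform on $\mathcal O_\pi$. The contribution is therefore $O(n^{|\pi|}/|\mathcal O_\pi|)$.

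There are $O(1)$ partitions, so Chebyshev's inequality for the test $\operatorname{sign}(b_kU)$ proves (14). The last assertion follows from (13). □

### C.2 Counting odd covers

For a random word $\omega\in\{0,1\}^k$, let $\omega_\pi$ be its vector of block parities.

**Lemma C.2.** *Fix $k\ge3$ and $\theta\in(0,1/2)$, and let $q=\lceil\theta r\rceil$.*

1. *We have $\mathcal N_k\le2^{(\mathcal E_k(\theta)+o(1))r}$. If $k\theta<1$, then $\mathcal N_k=0$ for large $r$.*
2. *Let $\omega$ be exchangeable and feasible in (2), with $\Pr(|\omega|=1)>0$. For large $r$ there is an irreducible odd cover with $|\mathcal O_\pi|=2^{(H(\omega_\pi)+o(1))r}$ for every $\pi$.*
3. *If $k\theta\ge1$, the maximizer in (2) satisfies the hypotheses of part 2.*

*Proof.* There are polynomially many empirical pattern distributions, and one with entropy $H$ corresponds to at most $2^{rH}$ tuples. For an odd cover, the mean pattern weight lies in $[1,kq/r]$. Compactness of the simplex proves part 1.

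For part 2, assign $\lfloor r\Pr(\omega=p)\rfloor$ coordinates to each pattern $p$ of weight at least three. Spread the rest as evenly as possible over the patterns of weight one. The set sizes differ by at most one and sum to at most $r\,\mathbb E|\omega|\le k\theta r$, so each is at most $q$. All patterns of weight one occur for large $r$. Each $|\mathcal O_\pi|$ is a multinomial coefficient whose proportions converge to the law of $\omega_\pi$, and Stirling's formula gives its size.

For part 3, strict concavity makes the maximizer unique, hence exchangeable. If it gave no mass to weight one, moving a little mass there would preserve feasibility and increase entropy. □

**Remark C.3** (The releases are far from Gaussian)**.** Let $m=1$, fix $\rho\ne1/2$, and take $q=\lceil r/4\rceil$ with moderate noise. Form a triple in which each of the patterns $110,101,011$ occurs $\lfloor r/8\rfloor$ times and all remaining patterns are $000$. Its symmetric difference is empty, and its orbit has size at least $2^{1.54r}\gg n$ for large $r$. The proof of Lemma C.1 shows that $U/n\to b_3$ in probability under both orientations. It also shows that $U/n\to0$ under $N(0,(n+\sigma^2)I)$. Both $P_+$ and $P_-$ are thus at total variation distance $1-o(1)$ from the Gaussian with their mean and covariance.

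### C.3 Entropy estimates

For $0<z\le1$, Gibbs' inequality against the weights $z^{|\omega|}$ gives
$$2^{\mathcal E_k(\theta)}\le z^{-k\theta}\,\frac{(1+z)^k-(1-z)^k}{2}.\tag{15}$$
Taking $z=\theta/(1-\theta)$ yields
$$\mathcal E_k(\theta)\le kh(\theta)-1+\log\{1-(1-2\theta)^k\}.\tag{16}$$

For a matching lower bound, fix $\theta$ and let $k$ be large. Put $\theta'=\theta-k^{-2}$ and $\tau=1-2\theta'$. Let $\omega^{(k)}$ consist of $k$ independent Bernoulli$(\theta')$ bits, conditioned to have odd weight. This law is exchangeable and gives positive mass to weight one. Its mean weight is $k\theta'(1+\tau^{k-1})/(1-\tau^k)$, which is at most $k\theta$ for large $k$.

Before conditioning, the block parities are independent, with means $\theta_B=(1-\tau^{|B|})/2\in[\theta',1/2)$. Conditioning multiplies each mean by $(1+\tau^{k-|B|})/(1-\tau^k)\ge1$. The cross-entropy of the conditioned parity against Bernoulli$(\theta_B)$ is therefore at least $h(\theta_B)$. The entropy of $\omega^{(k)}_\pi$ is the sum of these cross-entropies plus the logarithm of the conditioning probability. Hence
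$$H(\omega^{(k)}_\pi)\ge\sum_{B\in\pi}h(\theta_B)-1+\log(1-\tau^k)\ge|\pi|\,h(\theta)-1-o_k(1),\tag{17}$$
where $o_k(1)\to0$ as $k\to\infty$, uniformly in $\pi$. Taking $\pi$ to be the partition into singletons and using (16), we obtain
$$\mathcal E_k(\theta)=kh(\theta)-1-o_k(1).\tag{18}$$

## D PROOFS OF THE VISIBILITY THRESHOLDS

### D.1 Proof of Theorem 5.1

Here $n\asymp2^r$.

**Visibility.** Discarding coordinates of $W$ cannot increase total variation, so we may take $q=\lceil r/4\rceil+1$. Then $D\le n$ for large $r$. Give two coordinates the pattern $1110$. Give the other $r-2$ coordinates patterns of weight one, so that the four set sizes differ by at most one. The sizes sum to $r+4\le4q$, so this is an irreducible odd cover for large $r$. For integers $r_a=r/4+O(1)$ with sum $r-2$,
$$|\mathcal O|=\binom r2\frac{(r-2)!}{r_1!\,r_2!\,r_3!\,r_4!}\asymp4^rr^{1/2}.$$
Since $b_4\ne0$, Lemma C.1 gives $1-d_q=O(r^{-1/2})$.

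**Invisibility.** We apply (12). Each $\mathcal N_k$ is nondecreasing in $q$, so it suffices to bound it at $q=\lceil r/4\rceil$. For large $r$, we have $\mathcal N_3=0$.

An odd cover by four sets has total size $r+2j\le4q\le r+3$, where $j$ counts the patterns of weight three. Thus $j\le1$, and every set has size between $r-3q$ and $q$. There are $O(1)$ orbits, each of size $O(r\cdot4^rr^{-3/2})$. Hence $\mathcal N_4/n^2=O(r^{-1/2})$.

For $k=5$, take $z=1/4$ in (15):
$$2^{\mathcal E_5(1/4)}\le4\sqrt2\cdot\frac{1441}{1024}<8.$$
For $k\ge6$, take $z=1/3$:
$$2^{\mathcal E_k(1/4)}\le2^{k-1}\Big(\frac{16}{27}\Big)^{k/4}<2^{k-2}.$$
By Lemma C.2, the terms with $5\le k\le K$ in (12) are exponentially small. Therefore $d_q=O(r^{-1/4})$.

**The exceptional rates.** Now $b_4=0$ and $b_5=2\rho-1\ne0$. Choose a word in $\{0,1\}^5$ uniformly from weight three with probability $0.15$, and uniformly from weight one otherwise. Its mean weight is $1.3$, so
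$$\mathcal E_5(0.26)\ge h(0.15)+\log5+0.15>3>\mathcal E_5(1/4).$$
The function $\mathcal E_5$ is concave and nondecreasing. It therefore crosses $3$ exactly once, at some $\theta_5\in(0.25,0.26)$.

Suppose $\theta<\theta_5$. Then $\mathcal N_3=0$ for large $r$, the fourth-order term of (12) vanishes, and $\mathcal E_5(\theta)<3$. Since $h(0.26)<5/6$, (16) gives $\mathcal E_k(\theta)<k-2$ for every $k\ge6$. Hence $d_q\to0$.

Suppose $\theta>\theta_5$. By discarding coordinates we may assume $\theta<1/2$, so that $D\le n$ for large $r$. Lemma C.2 gives an irreducible cover by five sets with $|\mathcal O|=2^{(\mathcal E_5(\theta)+o(1))r}\gg n^3$. Lemma C.1 yields $d_q\to1$. □

### D.2 Proof of Theorem 5.2

If $\nu>\nu_\star(\theta)$, then $\mathcal E_k(\theta)<(k-2)\nu$ for every $k\ge3$. Lemma C.2 and (12) give $d_q\to0$.

Suppose $\nu<\nu_\star(\theta)$. Since $\rho\to0$, each fixed $b_k$ tends to one. By Lemmas C.1 and C.2, it suffices to find a fixed $k$ and a word $\omega$ as in Lemma C.2(2) such that
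$$H(\omega_\pi)>(j-2)\nu\quad\text{for every partition }\pi,\text{ where }j=|\pi|.\tag{19}$$

**The case $\nu\ge h(\theta)$.** Choose $k$ with $\mathcal E_k(\theta)>(k-2)\nu$, and let $\omega$ be the maximizer in (2). By exchangeability, each bit has entropy at most $h(\theta)$. The word is determined by $\omega_\pi$ and $k-j$ of its bits. Therefore
$$H(\omega_\pi)\ge\mathcal E_k(\theta)-(k-j)h(\theta)>(k-2)\nu-(k-j)\nu=(j-2)\nu.$$

**The case $\nu<h(\theta)$.** Take $\omega=\omega^{(k)}$ and put $j_0=2/\{h(\theta)-\nu\}$. If $j\ge j_0$, then (17) gives $H(\omega_\pi)\ge j\nu+1-o_k(1)$. If $j<j_0$, some block has size at least $k/j_0$, so its term $h(\theta_B)$ is $1-o_k(1)$. The first inequality in (17) then gives $H(\omega_\pi)\ge(j-1)h(\theta)-o_k(1)$. In both cases, (19) holds once $k$ is large enough. □

For the assertion about $q\ge r/2$, apply Lemma C.1 with $k=2$ to a set of size $\lfloor r/2\rfloor$ and its complement. Then $|\mathcal O|\ge r$, so $1-d_q=O(1/n+1/r)$.

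### D.3 Proof of Proposition 5.3

By (18), $\mathcal E_k(\theta)/(k-2)\to h(\theta)$ as $k\to\infty$, so $\nu_\star(\theta)\ge h(\theta)$. If $h(\theta)\le1/2$, then (16) gives $\mathcal E_k(\theta)\le(k-2)h(\theta)$ for every $k$. Equality follows.

If $h(\theta)>1/2$, then (18) gives
$$\mathcal E_k(\theta)-(k-2)h(\theta)=2h(\theta)-1-o_k(1)>0$$
for large $k$. Some term in (3) thus exceeds the limit of the sequence, so the supremum is attained and exceeds $h(\theta)$.

For each fixed $k$, (16) bounds the same difference by $2h(\theta)-1+\log\{1-(1-2\theta)^k\}$. This is negative for $\theta$ close enough to $\theta_0$. No fixed $k$ can therefore remain a maximizer as $\theta\downarrow\theta_0$. □
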